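# A Short Proof that One Nominal Makes Propositional Dynamic Logic with $r^\#s^\#$ Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The description logic $\mathcal{ALC}_{\mathsf{vpl}}$, a variant of Propositional Dynamic Logic with visibly-pushdown path expressions, has a decidable concept satisfiability problem. Bednarczyk proved that adding nominals makes the problem undecidable, even if the only non-regular path expression is $r^\#s^\# := \{r^ns^n \mid n\in\mathbb N\}$. We give a short proof of this theorem that does not need his gadgets for measuring distances. The proof uses one individual name, the regular languages $r$, $s$, $r^*$, $s^*$, and two occurrences of $r^\#s^\#$. It applies to both arbitrary and finite models.

## 1. Introduction

Description logics with path expressions allow an ontology to speak about elements that lie arbitrarily far apart in a graph. The basic logic of this kind is $\mathcal{ALC}_{\mathsf{reg}}$, whose paths are described by regular languages. In program verification it is known as Propositional Dynamic Logic (PDL) [FL79].

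How far one can go beyond regular languages has been studied since the early 1980s. Harel, Pnueli and Stavi [HPS81] showed that arbitrary context-free languages lead to undecidability. Koren and Pnueli [KP83] showed that the single language $r^\#s^\#$ does not. Löding, Lutz and Serre [LLS07] extended the positive result to $\mathcal{ALC}_{\mathsf{vpl}}$, which admits all visibly-pushdown languages [AM09] over a fixed partition of the alphabet. Bednarczyk [Bed23, Bed24] then examined the effect of common description-logic features. His main theorem [Bed24, Thm. 4.15] states that concept satisfiability becomes undecidable in the presence of nominals, even if all languages in concepts come from
$$\{r,\ s,\ r^+,\ s^+,\ r^*,\ s^*,\ (r+s)^*,\ (r+s)^+,\ r^\#s^\#\}.$$

**Motivation and contribution.** The proof in [Bed24], the only one we know of, lists a tiled rectangle of unknown width $N$ row by row along an $r$-path. Every cell uses $r^\#s^\#$ to inspect the cell $N$ steps ahead. For this to work, a family of $s$-paths must be forced to have one common length, which must in turn be tied to $N$. The argument takes three kinds of structures (snakes, yardsticks and metricobras), eighteen defining conditions, ten lemmas, and $2|T|+7$ individual names for a set of tiles $T$.

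We show that no length has to be controlled. Take an $r$-path in which some elements have an $s$-edge to a named element $\mathtt o$, and let an endless $s$-path leave $\mathtt o$. Assert $\forall r^\#s^\#.\mathrm X$ at one element of the $r$-path and $\forall r^\#s^\#.\neg\mathrm X$ at a later one. Then there is no $n\ge1$ such that the elements $n$ steps after these two both point to $\mathtt o$. Thus the two assertions compare a binary word with one of its suffixes, at all positions at once. This suffices to check all vertical constraints of a tiling, and a finite automaton checks the rest.

Section 3 shows that the resulting problem on words is undecidable, and Section 4 expresses it by a concept. We obtain Bednarczyk's theorem with five of his nine languages and with a single individual name. The only undecidability result we assume is the one for tiling a rectangle, a variant of which is also his starting point.

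Two ideas are taken from [Bed24]: the row-by-row listing along an $r$-path, and the use of nominals as entrances to shared $s$-paths. It is also known that comparing a word with a shifted copy of itself leads to undecidable questions about finite automata. See Barceló, Figueira and Libkin [BFL13] for the suffix relation, and Endrullis, Shallit and Smith [ESS17] for shifts. Lemma 3.3 is a variant of these results in which the comparison is fixed, and we prove it directly. The results of [Bed24] on the $\mathsf{Self}$ operator and on queries are not treated here.

## 2. Preliminaries

We write $\mathbb N$ for the non-negative integers. The letters of a word $w$ are $w_1,\dots,w_{|w|}$. A DFA is a deterministic finite automaton with a total transition function.

**Concepts.** We follow the usual conventions for description logics [BHLS17]. Concepts are given by the grammar
$$\mathrm C,\mathrm D ::= \top \mid \mathrm A \mid \{\mathtt o\} \mid \neg \mathrm C \mid \mathrm C\sqcap \mathrm D \mid \exists\mathcal L.\mathrm C,$$
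where $\mathrm A$ is a concept name, $\mathtt o$ is an individual name, and $\mathcal L$ is a language of words over role names. We abbreviate $\neg(\mathrm C\sqcap\neg\mathrm D)$ by $\mathrm C\to\mathrm D$, and $\neg\exists\mathcal L.\neg\mathrm C$ by $\forall\mathcal L.\mathrm C$. An empty conjunction is $\top$.

An interpretation $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$. It interprets concept names as subsets of the domain, role names as binary relations, and individual names as elements. The Boolean constructors have their usual meaning, and the *nominal* $\{\mathtt o\}$ denotes $\{\mathtt o^{\mathcal I}\}$. An element $d$ *$\mathcal L$-reaches* $e$ if some path from $d$ to $e$ follows, edge by edge, the roles of a word in $\mathcal L$. The concept $\exists\mathcal L.\mathrm C$ denotes the set of elements that $\mathcal L$-reach a member of $\mathrm C^{\mathcal I}$. We call $\mathcal I$ a *model* of $\mathrm C$ if $\mathrm C^{\mathcal I}\neq\emptyset$. A concept is *(finitely) satisfiable* if it has a (finite) model.

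**The logic $\mathcal{ALCO}_{\mathsf{vpl}}$.** In this logic the role names are partitioned into call, internal and return letters, and each $\mathcal L$ must be visibly-pushdown for this partition. (The logic also permits concept tests inside $\mathcal L$, which we do not need.) We fix a call letter $r$ and a return letter $s$. We use only the languages $r$, $s$, $r^*$, $s^*$ and $r^\#s^\#$, all of which are visibly-pushdown.

**Tilings.** A *domino tiling system* $\mathcal D$ consists of a finite set of colours, one of which is called *white*, and a finite set $T$ of *tiles*. A tile is a unit square with a colour on each of its left, lower, right and upper sides. The system is *solvable* if, for some $n,m\ge1$, an $n\times m$ rectangle can be filled with unrotated copies of tiles so that touching sides have equal colours and the whole boundary is white. White sides may also occur inside the rectangle.

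**Fact 2.1.** *It is undecidable whether a given domino tiling system is solvable.*

This is classical; see [vEB97] for background and [Yan14, Lemma 3.2] for a short reduction from Post's correspondence problem. The latter uses tiles made of several squares. These are cut into unit tiles by giving each inner edge its own fresh colour.

## 3. Negative results I: A word meets its own suffix

We first isolate the problem on words that our concepts will express.

**Definition 3.1.** A pair $(u,v)$ of binary words *clashes* if $(uv)_n=v_n=1$ for some $1\le n\le|v|$. Otherwise it is *clash-free*. The *Clash Avoidance Problem* asks, given DFAs for languages $U\subseteq\{0,1\}^+$ and $V\subseteq\{0,1\}^*$, whether $U\times V$ contains a clash-free pair.

For instance, $(10,01)$ is clash-free, because $1001$ and $01$ have no $1$ at a common position. The pair $(10,11)$ clashes at $n=1$.

Fix a domino tiling system $\mathcal D$ with tiles $T$, and let $\Gamma:=T\cup\{\diamond\}$ for a fresh separator $\diamond$. A *row* is a word $t_1\dots t_n\diamond$, with $n\ge1$ and all $t_i\in T$, in which the right side of $t_i$ matches the left side of $t_{i+1}$ for all $i<n$, and the left side of $t_1$ and the right side of $t_n$ are white. Let $\mathrm{Row}$ be the set of rows. Let $\mathrm{Bot}$ (resp. $\mathrm{Top}$) be the set of rows in which all lower (resp. upper) sides are white. These three languages are effectively regular, as an automaton only has to remember the last letter read.

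For $a,b\in\Gamma$, we say that $b$ *fits on* $a$ if either $a=b=\diamond$, or both are tiles and the lower side of $b$ matches the upper side of $a$.

**Lemma 3.2.** *The system $\mathcal D$ is solvable if and only if there are $x\in\mathrm{Bot}$ and $y\in\mathrm{Row}^*\,\mathrm{Top}$ such that $y_i$ fits on $(xy)_i$ for all $1\le i\le|y|$.*

*Proof.* Suppose that $\mathcal D$ is solvable, and take a tiled rectangle. By stacking two copies of it, we may assume that it has at least two rows. End each row with $\diamond$. Let $x$ be the lowest row, and let $y$ list the other rows from bottom to top. Then $y_i=(xy)_{i+|x|}$ is the letter directly above $(xy)_i$, so it fits on it.

Conversely, given $x$ and $y$, put $z:=xy$ and $N:=|x|$. Then $z_{i+N}$ fits on $z_i$ for all $1\le i\le|z|-N$. In particular, $z_{i+N}=\diamond$ if and only if $z_i=\diamond$. The only separator in $x$ is at position $N$, so the separators of $z$ are exactly at the positions divisible by $N$. Hence all rows of $z$ have length $N$. Stack them in order and delete the separators. Vertical neighbours match because $z_{i+N}$ fits on $z_i$. Horizontal neighbours match, and the boundary is white, by the definitions of $\mathrm{Row}$, $\mathrm{Bot}$ and $\mathrm{Top}$. ∎

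Next we encode letters in binary, so that a failure to fit becomes a clash.

**Lemma 3.3.** *The Clash Avoidance Problem is undecidable.*

*Proof.* Given $\mathcal D$, identify $\Gamma$ with $\{1,\dots,k\}$. For $a\in\Gamma$, consider the following binary words of length $k$, which we call *blocks*:

- $\mathrm{Id}(a)$ has a $1$ exactly at position $a$;
- $\mathrm{Bad}(a)$ has a $1$ exactly at the positions $b$ such that $b$ does not fit on $a$;
- $\mathrm Z:=0^k$.

Let $h$ be the homomorphism with $h(a):=\mathrm{Bad}(a)\,\mathrm{Id}(a)\,\mathrm Z$, and put
$$U:=\mathrm Z\cdot h(\mathrm{Bot}),\qquad V:=h(\mathrm{Row}^*\,\mathrm{Top}).$$
Both languages are effectively regular, and the words of $U$ are non-empty.

Take any $x\in\mathrm{Bot}$ and $y\in\mathrm{Row}^*\,\mathrm{Top}$, and put $z:=xy$, $u:=\mathrm Z\,h(x)$ and $v:=h(y)$. The blocks of $uv$ and $v$ line up as follows:
$$\begin{array}{rccccccc}
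uv= & \mathrm Z & \mathrm{Bad}(z_1) & \mathrm{Id}(z_1) & \mathrm Z & \mathrm{Bad}(z_2) & \mathrm{Id}(z_2) & \cdots\\
v= & \mathrm{Bad}(y_1) & \mathrm{Id}(y_1) & \mathrm Z & \mathrm{Bad}(y_2) & \mathrm{Id}(y_2) & \mathrm Z & \cdots
\end{array}$$
A column containing $\mathrm Z$ causes no clash. The remaining columns pair $\mathrm{Bad}(z_i)$ with $\mathrm{Id}(y_i)$ for $1\le i\le|y|$, and these two blocks share a $1$ exactly when $y_i$ does not fit on $z_i$. So by Lemma 3.2, $U\times V$ contains a clash-free pair if and only if $\mathcal D$ is solvable. Fact 2.1 completes the proof. ∎

## 4. Negative results II: One nominal meets $r^\#s^\#$

We now reduce the Clash Avoidance Problem to concept satisfiability. Fix an individual name $\mathtt o$ and put
$$\mathrm{One}:=\exists s.\big(\{\mathtt o\}\sqcap\forall s^*.\exists s.\top\big).$$
An $r$-path $d_0d_1\dots d_n$ in $\mathcal I$, with $n\ge0$, *spells* the binary word $b_1\dots b_n$ in which $b_i=1$ if and only if $d_i\in\mathrm{One}^{\mathcal I}$. The first element $d_0$ contributes no letter.

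Automata are simulated along $r$-paths in the standard way. Let $\mathcal A=(Q,q_0,\delta,F)$ be a DFA over $\{0,1\}$, and take a fresh concept name $\mathrm A_q$ for every $q\in Q$. For a concept $\mathrm D$, define
$$\begin{aligned}
\mathrm{Step}_{\mathcal A}&:=\mathop{\sqcap}_{q\in Q}\Big(\mathrm A_q\to\forall r.\big[(\mathrm{One}\to\mathrm A_{\delta(q,1)})\sqcap(\neg\mathrm{One}\to\mathrm A_{\delta(q,0)})\big]\Big),\\
\langle\mathcal A\rangle\mathrm D&:=\mathrm A_{q_0}\ \sqcap\ \forall r^*.\mathrm{Step}_{\mathcal A}\ \sqcap\ \exists r^*.\Big(\mathrm D\sqcap\mathop{\sqcap}_{q\in Q\setminus F}\neg\mathrm A_q\Big).
\end{aligned}$$

**Lemma 4.1.** *If $d\in(\langle\mathcal A\rangle\mathrm D)^{\mathcal I}$, then some $r$-path from $d$ spells a word accepted by $\mathcal A$ and ends in $\mathrm D^{\mathcal I}$.*

*Proof.* Take a path $d=d_0,\dots,d_n$ witnessing the third conjunct, so that $d_n\in\mathrm D^{\mathcal I}$. Let $q_0,\dots,q_n$ be the run of $\mathcal A$ on the word that this path spells. By the first two conjuncts and induction on $i$, we have $d_i\in\mathrm A_{q_i}^{\mathcal I}$ for all $i\le n$. Since $d_n$ satisfies no $\mathrm A_q$ with $q\notin F$, the state $q_n$ is accepting. ∎

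Let $\mathcal A$ and $\mathcal B$ be DFAs with disjoint sets of states, recognising $U\subseteq\{0,1\}^+$ and $V\subseteq\{0,1\}^*$ respectively. With one more concept name $\mathrm X$, the concept of our reduction is
$$\mathrm C_{\mathcal A,\mathcal B}:=(\forall r^\#s^\#.\mathrm X)\ \sqcap\ \langle\mathcal A\rangle\Big((\forall r^\#s^\#.\neg\mathrm X)\sqcap\langle\mathcal B\rangle\top\Big).$$

**Lemma 4.2.** *If $\mathrm C_{\mathcal A,\mathcal B}$ has a model, then $U\times V$ contains a clash-free pair.*

*Proof.* Let $d_0\in\mathrm C_{\mathcal A,\mathcal B}^{\mathcal I}$. Two applications of Lemma 4.1 give an $r$-path $d_0\dots d_m\dots d_\ell$ such that $d_0\dots d_m$ spells some $u\in U$, the path $d_m\dots d_\ell$ spells some $v\in V$, and $d_m$ satisfies $\forall r^\#s^\#.\neg\mathrm X$.

Suppose that $(uv)_n=v_n=1$ for some $1\le n\le|v|$. Then $d_n$ and $d_{m+n}$ satisfy $\mathrm{One}$. Hence both have an $s$-edge to $\mathtt o^{\mathcal I}$, and $\mathtt o^{\mathcal I}$ has outgoing $s$-paths of every length. Let $e$ be the end of one such path of length $n-1$. Then
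$$d_0\xrightarrow{\,r^n\,}d_n\xrightarrow{\,s\,}\mathtt o^{\mathcal I}\xrightarrow{\,s^{n-1}\,}e
\qquad\text{and}\qquad
d_m\xrightarrow{\,r^n\,}d_{m+n}\xrightarrow{\,s\,}\mathtt o^{\mathcal I}\xrightarrow{\,s^{n-1}\,}e.$$
The first path gives $e\in\mathrm X^{\mathcal I}$ and the second gives $e\notin\mathrm X^{\mathcal I}$, a contradiction. So $(u,v)$ is clash-free. ∎

The argument looks at a single $r$-path. It is therefore unaffected by branching, by cycles, and by repeated elements on that path. For the converse, two paths are enough to build a model.

**Lemma 4.3.** *If $U\times V$ contains a clash-free pair, then $\mathrm C_{\mathcal A,\mathcal B}$ has a finite model.*

*Proof.* Let $(u,v)$ be such a pair. Put $w:=uv$, $m:=|u|\ge1$ and $\ell:=|w|$. The domain of $\mathcal I$ consists of pairwise distinct elements $d_0,\dots,d_\ell,e_1,\dots,e_\ell$. We set $\mathtt o^{\mathcal I}:=e_1$ and
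$$\begin{aligned}
r^{\mathcal I}&:=\{(d_{i-1},d_i)\mid 1\le i\le\ell\},\\
s^{\mathcal I}&:=\{(d_i,e_1)\mid w_i=1\}\cup\{(e_i,e_{i+1})\mid 1\le i<\ell\}\cup\{(e_\ell,e_\ell)\},\\
\mathrm X^{\mathcal I}&:=\{d_0\}\cup\{e_n\mid w_n=1\}.
\end{aligned}$$
For a state $q$ of $\mathcal A$, let $\mathrm A_q^{\mathcal I}$ consist of those $d_i$, with $0\le i\le\ell$, for which $\mathcal A$ is in state $q$ after reading $w_1\dots w_i$. For a state $q$ of $\mathcal B$, let it consist of those $d_{m+i}$, with $0\le i\le|v|$, for which $\mathcal B$ is in state $q$ after reading $v_1\dots v_i$. All other names are interpreted arbitrarily.

Every $e_i$ has an $s$-successor, so the path $d_0\dots d_\ell$ spells $w$. Consequently $\mathrm{Step}_{\mathcal A}$ and $\mathrm{Step}_{\mathcal B}$ hold at all elements. The elements $d_0$ and $d_m$ carry the initial states of $\mathcal A$ and $\mathcal B$ respectively. The only state of $\mathcal A$ at $d_m$ is accepting because $u\in U$, and the only state of $\mathcal B$ at $d_\ell$ is accepting because $v\in V$. Thus $d_m$ satisfies $\langle\mathcal B\rangle\top$, and $d_0$ satisfies $\langle\mathcal A\rangle\mathrm D$ for every concept $\mathrm D$ that holds at $d_m$.

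It remains to check the two restrictions over $r^\#s^\#$. The elements that $d_j$ can $r^\#s^\#$-reach are $d_j$ itself, by the empty word, and the elements $e_n$ with $1\le n\le\ell-j$ and $w_{j+n}=1$.

- For $j=0$, these are exactly the members of $\mathrm X^{\mathcal I}$. So $d_0$ satisfies $\forall r^\#s^\#.\mathrm X$.
- For $j=m$, these are $d_m$ and the elements $e_n$ with $v_n=1$. We have $d_m\notin\mathrm X^{\mathcal I}$ because $m\ge1$. If $v_n=1$, then $w_n=0$ because $(u,v)$ is clash-free, and hence $e_n\notin\mathrm X^{\mathcal I}$. So $d_m$ satisfies $\forall r^\#s^\#.\neg\mathrm X$.

Therefore $d_0\in\mathrm C_{\mathcal A,\mathcal B}^{\mathcal I}$. ∎

The concept $\mathrm C_{\mathcal A,\mathcal B}$ is computable from $\mathcal A$ and $\mathcal B$. By Lemmas 4.2 and 4.3, its satisfiability and its finite satisfiability are each equivalent to the existence of a clash-free pair in $U\times V$. Together with Lemma 3.3, this proves the main theorem.

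**Theorem 4.4.** *Satisfiability and finite satisfiability of $\mathcal{ALCO}_{\mathsf{vpl}}$-concepts are undecidable. This holds even for concepts that contain a single individual name, use only languages from $\{r,s,r^*,s^*,r^\#s^\#\}$, and contain just two occurrences of $r^\#s^\#$.*

All five languages appear in the list from the introduction, so Theorem 4.4 contains [Bed24, Thm. 4.15]. In the terminology of program logics, it applies to PDL extended with the program $r^\#s^\#$ and one nominal.

## 5. Conclusions

We reproved the undecidability of $\mathcal{ALCO}_{\mathsf{vpl}}$ by letting two elements of an $r$-path impose opposite labels on one shared $s$-path. The nominal serves only to make that path shared. For satisfiability over arbitrary models the number of individual names is optimal, since the logic without nominals is decidable [LLS07]. Our argument leaves the following questions unanswered.

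- What is the exact degree of undecidability of satisfiability over arbitrary models? Our reduction starts from a recursively enumerable problem, so it gives no hardness beyond that level.
- Is knowledge-base satisfiability decidable for $\mathcal{ALC}_{\mathsf{vpl}}$, as asked in [Bed24]? Our reduction needs unboundedly many unnamed elements to share an $s$-successor, which an ABox does not enforce.
- Can the Clash Avoidance Problem be expressed with $r^\#s^\#$ and regular languages if the nominal is replaced by the $\mathsf{Self}$ operator or by functionality? Decidability of both logics is also asked in [Bed24].
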